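# Second-Order Proxy Inequalities: Symmetry and Near-Optimality at the Local Minima of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy Polyak–Łojasiewicz (PL) inequalities show that gradient methods can control a quantity other than the objective they are run on. For networks in the mean-field scaling, a global first-order inequality of this kind cannot improve with width. We derive second-order inequalities that do. Our first result is an analogue of the Mermin–Wagner theorem. If the data distribution is invariant under a compact connected group, then every local minimum of a one-hidden-layer ReLU network of width $m$, with fixed outer layer and weight decay, respects the symmetry up to squared error $O(1/m)$. The theorem extends to averages of arbitrary subnetworks and to all smooth convex losses. Its rate is optimal, and it fails for finite groups and for two hidden layers. Our second result needs no symmetry. For ReLU networks with a linear skip connection and a generic smooth target on the sphere, there is a loss threshold that is independent of the width. Below it, every local minimum with bounded outer weights is within a constant factor of the best network of the same width in Sobolev error. From any point below the threshold, a descent method reaches excess risk $\varepsilon$ with polynomial width and time.

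## 1 Introduction

The loss of a neural network can have suboptimal local minima at every width [DLS19]. Frei and Gu [FG21] proposed asking what is nevertheless true wherever training stops. They say that an objective $f$ satisfies a proxy PL inequality if $\|\nabla f\|^\alpha\ge\frac\mu2(g-\xi)$, where $g$ is a proxy objective and $\xi$ is a slack. Their example outside the neural tangent kernel regime holds for every width and initialization, and it compares the network with a halfspace.

In this work, we look for guarantees that are equally indifferent to initialization but whose slack vanishes as the width grows. We consider networks and objectives of the form
$$N(\theta;x)=\frac1m\sum_{j=1}^m\phi_j(\theta_j;x),\qquad f(\theta)=\mathbb E\,\ell(N(\theta;x),y)+\frac\lambda2B(\theta),\qquad B(\theta)=\frac{\|\theta\|^2}{m},\tag{1}$$
where $\lambda\ge0$ and $(x,y)\sim\mathcal D$. We measure the failure of second-order stationarity by
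$$\mathcal S_f(\theta)=\|\theta\|\,\|\nabla f(\theta)\|+\|\theta\|^2\max\{0,-\lambda_{\min}(\nabla^2f(\theta))\}.$$
This vanishes at every local minimum of a $C^2$ objective.

**Definition 1.1 (Second-order proxy PL inequality).** Let $g$ and $\xi$ be functions of $\theta$, and let $\mu>0$. An objective $f$ satisfies the *second-order $(g,\xi,\mu)$-proxy PL inequality* on a set $\Omega$ if
$$\mathcal S_f(\theta)\ge\mu\,(g(\theta)-\xi(\theta))\qquad\text{for all }\theta\in\Omega.$$

We obtain such inequalities by rotating units independently of one another. This leads to three results.

1. If $\mathcal D$ has a connected symmetry group, the inequality holds globally. The proxy is the failure of equivariance, and the slack is $O(B/m)$ (Theorem 3.1). Neither the architecture nor the optimizer needs to know the group. The rate is sharp, and the conclusion is false for finite groups and for two hidden layers (Theorem 3.4).
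2. For ReLU networks and generic smooth targets, the inequality holds below a loss level that does not depend on $m$. The proxy is the squared $H^1$ error (Theorem 4.1). Local minima below this level with bounded outer weights are optimal for the proxy up to a constant factor (Theorem 4.2).
3. From any point below a fixed loss level, width $O(\varepsilon^{-1-\alpha})$ and polynomially many descent steps suffice for excess risk $\varepsilon$, for any fixed $\alpha>0$ (Theorem 4.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2(\mathcal D)$ norm of a function. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $\int$ denotes integration against its uniform probability measure. The norm of the Sobolev space $H^t(\mathbb S)$ is $\|\cdot\|_t$, with $\|u\|_1^2=\int u^2+\int|\nabla u|^2$. Gradients, Hessians and the Laplacian $\Delta$ on spheres are Riemannian.

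## 2 Second-Order Proxy Inequalities in Comparison to Other Frameworks

We first explain why the Hessian is needed. Take a stationary point of (1) at width $m$ and repeat each unit $n$ times. The result is a stationary point at width $nm$ that computes the same function. Both the proxy PL inequality and proxy convexity [FG21] bound the proxy at all stationary points. Their global versions therefore certify no more for a wide network than for a narrow one.

Definition 1.1 is a proxy form of the strict saddle property [GHJY15]. A bound on the loss by negative curvature was proved for quadratic activations in [GWZ19]. The following standard lemma turns the definition into an algorithmic guarantee. Perturbed gradient descent is another way to find such points [JGN+17].

**Lemma 2.1.** Let $f\ge0$ be defined on a product of Euclidean spaces and spheres, and let $M\ge1$. Suppose that within distance one of $\{f\le f(\theta^{(0)})\}$, we have $\|\theta\|\le M$ and the Hessian is $M$-bounded and $M$-Lipschitz. For $\tau\in(0,1]$, descent along gradient and negative curvature directions reaches a point with $\mathcal S_f\le\tau$ in at most $24M^8f(\theta^{(0)})/\tau^3$ steps, and never increases $f$.

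Existing results on learned symmetry mostly propagate a symmetry of the initialization. An invariant initial law stays invariant, which gives equivariance for infinite ensembles [GK24, NF24] and for mean-field limits [HC23, MF24]. This does not control the end point of a single finite network. The closest result about all local minima that we know is due to Tsikouras et al. [TPMT25], following [MPG+23]. They show that second-order stationary points discard independent Gaussian nuisance coordinates, given trained biases and weight decay. Their result holds at any depth but is specific to Gaussian nuisance. Theorem 3.1 covers every compact connected Lie group and every invariant distribution.

Width-independent loss thresholds are known when the target is a finite network with separated neurons [ZGJ21]; see also [Chi22]. Smooth targets are represented by no finite network. For such targets, Chizat et al. [CCCF26] prove local convergence rates for the infinite-width flow, started from a regular density near a positive target density. The theorems of Section 4 concern finite networks with arbitrarily placed neurons, and they allow the target density to change sign.

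## 3 Continuous Symmetry Implies Proxy Guarantees

### 3.1 Main Result

Let $G$ be a compact connected Lie group. Let it act by orthogonal linear maps on inputs in $\mathbb R^d$, on outputs and labels in $\mathbb R^k$, and on the parameters of each unit. For $\gamma\in G$ and an $\mathbb R^k$-valued function $u$, put
$$(U_\gamma u)(x,y)=\gamma\,u(\gamma^{-1}x,\gamma^{-1}y).$$
We make three assumptions.

- **(A1)** The pair $(\gamma x,\gamma y)$ has law $\mathcal D$ for every $\gamma\in G$.
- **(A2)** The loss $\ell(z,y)\ge0$ is $C^2$ in $z$, with $0\preceq\nabla^2\ell\preceq\beta I$. Also $\ell(\gamma z,\gamma y)=\ell(z,y)$ and $\mathbb E\,\ell(0,y)<\infty$.
- **(A3)** Each unit is square integrable and satisfies $\phi_j(\gamma\theta_j;\cdot)=U_\gamma\phi_j(\theta_j;\cdot)$. At the parameters under consideration, $\|\phi_j(\gamma\theta_j;\cdot)-\phi_j(\theta_j;\cdot)\|\le\Lambda\|\gamma\theta_j-\theta_j\|$ for all $\gamma$.

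The identity in (A3) says that a rotated unit is again a unit. It holds for any subnetwork that begins and ends with trainable linear maps, such as a deep branch or an attention head. The final map may be fixed when $G$ acts trivially on outputs.

Choose $\kappa$ so that every element of $G$ is $\exp A$ for some $A$ acting on parameters with operator norm at most $\kappa$. This is possible because $G$ is compact and connected. For $SO(n)$ acting on any number of copies of $\mathbb R^n$, and trivially on the remaining coordinates, we can take $\kappa=\pi$.

Our proxy is
$$g(\theta)=\sup_{\gamma\in G}\|U_\gamma R_\theta-R_\theta\|^2,\qquad R_\theta(x,y)=\nabla\ell(N(\theta;x),y).$$
For the squared loss $\frac12\|z-y\|^2$, this is $\sup_\gamma\mathbb E\|N(\theta;\gamma x)-\gamma N(\theta;x)\|^2$. For the logistic loss with invariant labels, it is the corresponding quantity for the predicted probability.

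**Theorem 3.1.** Assume (A1)–(A3). Every local minimum $\theta$ of $f$ satisfies
$$g(\theta)\le\frac{\beta^2\kappa^2\Lambda^2B(\theta)}{m}.$$
Moreover, at every $\theta$ near which $f$ is $C^2$,
$$\mathcal S_f(\theta)\ge\frac1{\beta\kappa^2}\Big(g(\theta)-\frac{\beta^2\kappa^2\Lambda^2B(\theta)}{m}\Big).$$

The first assertion requires no differentiability of the units. Neither assertion requires a small loss, so even poor local minima respect the symmetry. All proofs are in Section 5.

### 3.2 One-Hidden-Layer Networks Outside the Kernel Regime

Consider the model of [FG21, Section 3.4],
$$N(\theta;x)=\frac1m\sum_{j=1}^ma_j\sigma(\langle w_j,x\rangle),\qquad\theta=(w_1,\dots,w_m),\tag{2}$$
with fixed $a_j\in\{\pm1\}$ and a 1-Lipschitz activation. Let $G$ act trivially on labels. Biases can be included through a constant input coordinate. Then (A3) holds with $\Lambda^2=\|\mathbb E\,xx^\top\|_{\rm op}$.

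For the ReLU and leaky ReLU, the function $t\mapsto f(t\theta)$ is convex on $[0,\infty)$. A local minimum therefore has $\frac\lambda2B(\theta)\le f(\theta)\le f(0)$. This gives the following.

**Corollary 3.2.** Assume (A1) and (A2). For (2) with the ReLU or leaky ReLU and $\lambda>0$, every local minimum satisfies
$$g(\theta)\le\frac{2\beta^2\kappa^2\,\|\mathbb E\,xx^\top\|_{\rm op}\,f(0)}{\lambda m}.$$

The distribution may be a population, or a finite sample augmented by all of $G$. Suppose, for example, that $x$ is isotropic and rotation invariant, and that the law of $y$ given $x$ depends only on a projection $Px$. Take $G$ to be the rotations of $\ker P$, where $\dim\ker P\ge2$. Under the squared loss, every local minimum is then within squared distance $O(\mathbb E y^2/(\lambda m))$ of a function of $Px$ and $\|x\|$. The constant does not depend on $d$.

Suppose next that the data are bounded, $\lambda>0$, and $\sigma$ and $\ell$ have bounded second and third derivatives. Then Lemma 2.1 applies with polynomial $M$. From any initialization, it reaches
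$$g\le\frac{2\beta^2\kappa^2\Lambda^2f(\theta^{(0)})}{\lambda m}+\varepsilon$$
in polynomially many steps.

The conclusion is stable when only the inputs are symmetric. Fix $A$ of norm at most $\kappa$, and let $D$ be the generator of $t\mapsto U_{\exp tA}$.

**Proposition 3.3.** Consider (2) with the squared loss. Suppose that the law of $x$ is $G$-invariant and that $h=\mathbb E[y\mid x]$ lies in the domain of $D$. Then every local minimum satisfies
$$\|DN\|^2\le\|Dh\|^2+2\kappa^2\Lambda^2B(\theta)/m.$$

### 3.3 The Rate, Connectedness and Depth

**Theorem 3.4.** The following statements hold for the squared loss.

(a) Let $x\sim\mathcal N(0,I_d)$, $G=SO(d)$ and $d\ge2m$. Every ReLU network (2) has $g(\theta)\ge(\mathbb EN)^2/(2m)$.

(b) Let $G\subset O(d)$ be a finite group not contained in $\{\pm I\}$, and let $\lambda\ge0$. There are a $G$-invariant distribution and a non-invariant function $N_0$ such that, for every even $m$, the ReLU network (2) with all $a_j=1$ has a local minimum computing $N_0$.

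(c) Let $x\sim\mathcal N(0,I_2)$ and $y=\|x\|^2$. Consider fully connected networks with biases, activation $z^2$, and hidden layers of widths $2n$ and $3n$. For every $n$, the unregularized loss has a local minimum that computes $x_1^2+1$. Its parameters are bounded, and every weight leaving a hidden unit is at most $1/n$ in absolute value.

As in the theorem of Mermin and Wagner [MW66], discrete symmetries can be broken and continuous ones cannot.

## 4 Smoothness Implies Proxy Guarantees Without Symmetry

A smooth target looks nearly homogeneous at fine scales. This suggests that rotating neurons should remain informative once the coarse features of the target have been fitted. We show that it does.

### 4.1 Main Result

Let $d\ge3$, and let $x\in\mathbb S$ have a smooth, even, positive density $q$. We train both layers of
$$N(\theta;x)=\frac1m\sum_{j=1}^ma_j|\langle w_j,x\rangle|,\qquad\theta=(a_j,w_j)_{j\le m}\in(\mathbb R\times\mathbb S)^m.\tag{3}$$
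Since $2\max(z,0)=|z|+z$, a ReLU network with a trained linear skip connection is the sum of (3) and a free linear function. Its squared loss splits into an even part and an odd part. The odd part is linear regression, so we study the even part.

Assume $\mathbb Ey^2<\infty$, and let $h$ be the even part of $\mathbb E[y\mid x]$. The excess risk, the objective and the proxy are now
$$L(\theta)=\tfrac12\mathbb E(N-h)^2,\qquad f_\lambda=L+\tfrac\lambda2B,\qquad g(\theta)=\|N-h\|_1^2.$$

Define $Tu(w)=\int|\langle w,x\rangle|u(x)\,dx$. Every smooth even $h$ equals $T\rho$ for a unique smooth even $\rho$ (Section 5.3). We call $h$ *regular* if it is smooth and
$$\rho^2+|\nabla\rho|^2>0\quad\text{on }\mathbb S.$$
Regular targets are open and dense among smooth even functions. Indeed, by Sard's theorem, $h+t$ is regular for almost every constant $t$. Constants in this section may depend on $d$, $q$ and $h$, but never on $m$, $\lambda$ or $\theta$.

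**Theorem 4.1.** Let $h$ be regular. There is a constant $C$, and for each $\delta\in(0,1)$ there is $c\in(0,1)$, with the following property. For every $m$, every $\lambda\ge0$ and every $\theta$ with $L(\theta)\le c$,
$$g(\theta)\le C\,\mathcal E\quad\text{and}\quad L(\theta)\le\delta\,\mathcal E,\qquad\text{where }\mathcal E=\mathcal S_{f_\lambda}(\theta)+\Big(\lambda+\frac1m\Big)B(\theta).$$

Thus the loss values at local minima of $L$ have a gap: either $L>c$ or $L\le B/m$. The first alternative cannot be removed. In Section 5.6 we construct a regular target with a local minimum whose loss is positive and whose value of $B$ is fixed, both independently of $m$.

### 4.2 Local Minima Are Optimal up to a Constant Factor

Frei and Gu singled out the case in which the slack is a constant multiple of an optimal value. Moving pairs of neurons gives a guarantee of this form for the proxy.

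**Theorem 4.2.** Let $h$ be regular. There are $c,C,C'>0$ such that the following holds at every width. Suppose $L(\theta)\le c$ and one of these conditions holds:

(i) $\theta$ is a second-order stationary point of $L$;

(ii) $\rho>0$, the outer weights are frozen at $a_j=\int\rho$, and $\theta$ is second-order stationary in the hidden weights.

Then, with $a_{\max}=\max_j|a_j|$,
$$g(\theta)\le C\,a_{\max}^2\,m^{-1-\frac1{d-1}}\le C'a_{\max}^2\inf_{\theta'}g(\theta').$$
The infimum is over all networks (3) of width $m$, with unrestricted outer weights. If $q$ and $h$ are constant, case (ii) needs no bound on $L(\theta)$.

The objective sees only function values, while the guarantee covers the gradient of the target as well. In case (ii), $a_{\max}$ is a fixed constant. Global minimizers then exist by compactness, and sampling neurons from $\rho$ shows that they lie below the threshold for large $m$.

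### 4.3 Polynomial Width and Time Below the Threshold

**Theorem 4.3.** Let $h$ be regular and $\alpha>0$. There is $c>0$ such that the following holds for all $\varepsilon\in(0,1)$. Suppose
$$L(\theta^{(0)})\le c/2\qquad\text{and}\qquad m\ge B(\theta^{(0)})\,\varepsilon^{-1-\alpha}.$$
Then the method of Lemma 2.1, run in stages with the weight decay halved after each stage, reaches $L\le\varepsilon$ in $\operatorname{poly}(m)$ steps.

A convergence argument for this model therefore only has to reach one fixed loss level. The remaining dependence on $\varepsilon$ is polynomial, however the neurons are arranged at that moment.

## 5 Proof of the Main Results

### 5.1 The Descent Lemma

*Proof of Lemma 2.1.* Put $\zeta=\tau/(2M^2)$. While $\mathcal S_f>\tau$, take a geodesic step of length $\zeta/M$. If $\|\nabla f\|>\zeta$, step along the negative gradient. This decreases $f$ by at least $\zeta^2/(2M)$.

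Otherwise the Hessian has an eigenvalue below $-\zeta$. Step along a corresponding eigenvector, oriented to have nonpositive slope. This decreases $f$ by at least $\zeta^3/(2M^2)-\zeta^3/(6M^2)$. In both cases the decrease is at least $\zeta^3/(3M^2)=\tau^3/(24M^8)$. ∎

### 5.2 Continuous Symmetry

*Proof of Theorem 3.1.* Fix $\gamma=\exp A$ with $A$ of norm at most $\kappa$. By (A1), $U_t:=U_{\exp tA}$ is a strongly continuous unitary group on $L^2(\mathcal D;\mathbb R^k)$. Let $D$ be its generator, and abbreviate $\phi_j=\phi_j(\theta_j;\cdot)$.

By (A3), $\|U_t\phi_j-\phi_j\|\le\Lambda\kappa\|\theta_j\||t|$. The spectral theorem and Fatou's lemma show that $\phi_j$ is in the domain of $D$. They also show that $\psi_j:=D\phi_j/m$ satisfies $\|\psi_j\|\le\Lambda\kappa\|\theta_j\|/m$.

Rotate each unit by its own angle. For $t\in\mathbb R^m$, put
$$N_t=\frac1m\sum_jU_{t_j}\phi_j,\qquad F(t)=f(e^{t_1A}\theta_1,\dots,e^{t_mA}\theta_m).$$
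The weight decay term is constant in $t$, and $t\mapsto N_t$ is $C^1$ into $L^2$.

The map $\Phi(u)=\nabla\ell(u,y)$ is $\beta$-Lipschitz on $L^2$. By dominated convergence, its derivative at $u$ in direction $v$ is $\nabla^2\ell(u,y)v$, which is jointly continuous in $(u,v)$. The chain rule therefore applies along $C^1$ curves. We have
$$\partial_jF(t)=\langle\Phi(N_t),U_{t_j}\psi_j\rangle.$$
With $t_j$ fixed, this is $C^1$ in the other coordinates. Let
$$H=\nabla^2\ell(N,y),\qquad K_{jl}=\mathbb E\langle\psi_j,H\psi_l\rangle.$$
Then $\partial_l\partial_jF(0)=K_{jl}$ for $l\ne j$.

Rotating all units together leaves $f$ unchanged. Hence $\partial_jF(t)=\partial_jF(t-t_j\mathbf 1)$. It follows that $F$ is $C^2$ and that
$$\partial_j^2F(0)=-\sum_{l\ne j}K_{jl}.\tag{4}$$
Summing over $j$ and using $DN=\sum_j\psi_j$, we obtain
$$\mathbb E\langle DN,H\,DN\rangle=\operatorname{tr}K-\sum_j\partial_j^2F(0),\qquad\operatorname{tr}K\le\frac{\beta\kappa^2\Lambda^2B}{m}.\tag{5}$$

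At a local minimum, each $\partial_j^2F(0)$ is nonnegative. If instead $f$ is $C^2$ near $\theta$, then Cauchy–Schwarz gives
$$\sum_j\partial_j^2F(0)=\sum_j\Big(\nabla^2_{\theta_j}f[A\theta_j,A\theta_j]+\langle\nabla_{\theta_j}f,A^2\theta_j\rangle\Big)\ge-\kappa^2\mathcal S_f(\theta).$$

Finally, invariance of $\ell$ gives $U_tR_\theta=\Phi(U_tN)$. Thus $R_\theta$ is in the domain of $D$, and $DR_\theta=H\,DN$. Since $H^2\preceq\beta H$,
$$\|U_\gamma R_\theta-R_\theta\|^2\le\|DR_\theta\|^2\le\beta\,\mathbb E\langle DN,H\,DN\rangle.$$
Both assertions now follow from (5). ∎

*Proof of Proposition 3.3.* Up to a constant, the risk is $\frac12\|N-h\|^2$. Treat $-h$ as one more summand of the network, with all labels equal to zero. The derivation of (4) applies to these $m+1$ summands. Summing (4) over the $m$ trainable ones gives
$$\|DN\|^2\le\langle DN,Dh\rangle+\sum_j\|\psi_j\|^2.$$
Now use $2\langle DN,Dh\rangle\le\|DN\|^2+\|Dh\|^2$. ∎

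### 5.3 The Loss Gap

We use one classical fact, which follows from the Funk–Hecke formula; see [Bac17, Appendix D]. The operator $T$ multiplies spherical harmonics of each even degree $n$ by a nonzero number of magnitude comparable to $(1+n)^{-s}$, where
$$s=\frac{d+2}{2}.$$
Thus $T$ is self-adjoint, commutes with $\Delta$ and with $O(d)$, and is an isomorphism from even $H^t$ onto even $H^{t+s}$ for every real $t$. By Sobolev embedding, $H^{s+1}\subset C^2$.

We also record the regularity of $L$. Second derivatives of $x\mapsto|\langle w,x\rangle|$ are finite measures, and $T$ commutes with rotational derivatives. Hence $T$ maps Lipschitz functions boundedly into $C^{2,1}$. Locally, write $w=Q(w)e_1$ with $Q(w)$ a smoothly varying rotation. Then
$$\mathbb E|\langle w,x\rangle\langle w',x\rangle|=T\big[x\mapsto q(Q(w)x)|x_1|\big]\big(Q(w)^\top w'\big).$$
The function in brackets depends smoothly on $w$ in the Lipschitz norm, so this kernel is $C^{2,1}$ in $(w,w')$. Therefore $L$ is $C^2$. The norm of its Hessian and the local Lipschitz constant of its Hessian are polynomial in $m$ and $\|\theta\|$.

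*Proof of Theorem 4.1.* Write $\nu(Z)=\frac1m\sum_ja_jZ(w_j)$, and set
$$r=N-h,\qquad V=T(qr),\qquad\eta=\mathcal S_{f_\lambda}(\theta)+\lambda B(\theta).$$
The function $r$ is even and Lipschitz, and $L$ is comparable to $\|r\|_0^2$. Also $\|V\|_{s+1}\le C\|r\|_1$.

For even $u\in L^2$, we have $\nu(Tu)-\int\rho\,Tu=\int ru$. Hence every even $Z\in H^s$ satisfies
$$\nu(Z)-\int\rho Z=\int r\,T^{-1}Z,\qquad\Big|\nu(Z)-\int\rho Z\Big|\le C\|r\|_0\|Z\|_s.\tag{6}$$

**Step 1: smooth moments of $V$ are quadratically small.** Let $Y$ be smooth and even. Since $h$ is regular, we can define the smooth vector field and function
$$X=\frac{Y\,\nabla\rho}{\rho^2+|\nabla\rho|^2},\qquad b=\frac{Y\rho}{\rho^2+|\nabla\rho|^2}-\operatorname{div}X.$$
They satisfy $Y=b\rho+\operatorname{div}(\rho X)$. Integrating by parts gives
$$\int VY=\int\rho Z,\qquad Z=bV-\langle X,\nabla V\rangle.$$
The function $Z$ is even, and $\|Z\|_s\le C_Y\|r\|_1$.

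Consider the tangent direction $\dot a_j=b(w_j)a_j$, $\dot w_j=-X(w_j)$. Its norm is at most $C_Y\|\theta\|$. The derivative of $L$ in this direction is exactly $\nu(Z)$. The derivative of the penalty is at most $C_Y\lambda B$ in absolute value. Hence $|\nu(Z)|\le C_Y\eta$, and (6) gives
$$\Big|\int VY\Big|\le C_Y\big(\|r\|_0\|r\|_1+\eta\big).\tag{7}$$

**Step 2: a small residual has high frequency.** Note that $\int VY=\int qr\,TY$. Apply (7) with $TY$ ranging over an orthonormal basis of the even harmonics of degree at most $J$. The part of $qr$ of higher degree has norm at most $C\|r\|_1/J$. Therefore
$$\|r\|_0\le C\|qr\|_0\le\frac CJ\|r\|_1+C_J\big(\|r\|_0\|r\|_1+\eta\big).$$
Multiplying by $\|r\|_0$ and using $\|r\|_0\le\|r\|_1$, we get
$$\|r\|_0^2\le\Big(\frac CJ+C_J\|r\|_0\Big)\big(\|r\|_1^2+\eta\big).$$
Given $\delta'>0$, choose $J$ large and then $c$ small. For $L\le c$, this yields
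$$\|r\|_0^2\le\delta'\big(\|r\|_1^2+\eta\big).\tag{8}$$

**Step 3: high frequency creates negative curvature.** Move the hidden weights along smooth curves $w_j(t)$, and let $N_t$ be the resulting network. The change in $L$ is exactly
$$\frac1m\sum_ja_j\big[V(w_j(t))-V(w_j)\big]+\frac12\mathbb E(N_t-N)^2.$$
Consequently, at $t=0$,
$$\frac{d^2L}{dt^2}=\frac1m\sum_ja_j\frac{d^2}{dt^2}V(w_j(t))+\mathbb E\Big(\frac1m\sum_ja_j\operatorname{sgn}(\langle w_j,x\rangle)\langle\dot w_j,x\rangle\Big)^2.\tag{9}$$
The trace of the Hessian block for $w_j$ is thus at most $a_j\Delta V(w_j)/m+a_j^2/m^2$. The penalty does not depend on $w_j$. Summing over $j$ and using $m\le\|\theta\|^2$ gives
$$\Gamma:=\max\{0,-\nu(\Delta V)\}\le\frac Bm+d\,\mathcal S_{f_\lambda}(\theta).\tag{10}$$

For smooth even $u$, the identity in (6) gives
$$\nu(\Delta Tu)-\int\rho\,\Delta Tu=-\int\langle\nabla r,\nabla u\rangle.$$
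Both sides are continuous in $u\in H^1$. Taking $u=qr$, we obtain
$$\int\langle\nabla r,\nabla(qr)\rangle=\int V\Delta\rho-\nu(\Delta V).\tag{11}$$
The left side is at least $(\min q)\|r\|_1^2-C\|r\|_0\|r\|_1$. Bound the first term on the right by (7) with $Y=\Delta\rho$. Young's inequality then gives
$$\|r\|_1^2\le C_1\big(\|r\|_0^2+\eta+\Gamma\big),\tag{12}$$
where $C_1\ge1$ is independent of $\delta'$.

**Step 4: conclusion.** For $\delta'\le1/(2C_1)$, inequalities (8) and (12) imply
$$g\le C(\eta+\Gamma),\qquad L\le C\delta'(\eta+\Gamma),\tag{13}$$
with $C$ independent of $\delta'$. By (10), $\eta+\Gamma\le(d+1)\mathcal E$. Taking $\delta'$ small enough completes the proof. ∎

### 5.4 Optimality up to a Constant Factor

*Proof of Theorem 4.2.* We first show that $g\le C\Gamma$. In case (i), this is (13) with $\eta=0$.

In case (ii), only the hidden weights may move. For even $Y$ of mean zero, use $b=0$ and $X=\rho^{-1}\nabla\Delta^{-1}Y$ in Step 1. This proves (7), with $\eta=0$, for all such $Y$, including $\Delta\rho$. The choice of outer weights gives $\int r=0$. Therefore
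$$(\min q)\|r\|_0^2\le\int\Big(qr-\int qr\Big)r,$$
so Step 2 needs only nonconstant harmonics. Hence (8) and (12) hold with $\eta=0$, and again $g\le C\Gamma$. If $q$ and $h$ are constant, (11) reads $\int|\nabla r|^2=-\nu(\Delta V)$. The Poincaré inequality then gives $g\le C\Gamma$ with no threshold.

**Upper bound on $\Gamma$.** Fix $A=e_ie_{i'}^\top-e_{i'}e_i^\top$ with $i<i'$, and let $D_A$ differentiate along $e^{tA}$. The sum of $D_A^2$ over these matrices is $\Delta$. For each $j$ with $a_j\ne0$, set
$$\zeta_j=-\frac m{a_j}D_A^2V(w_j),\qquad u_j(x)=\operatorname{sgn}(\langle w_j,x\rangle)\langle Aw_j,x\rangle.$$

At a second-order stationary point, (9) is nonnegative along every smooth curve. Rotating $w_j$ alone at speed $m/a_j$ gives $\zeta_j\le\mathbb Eu_j^2\le1$. Rotating $w_j$ and $w_l$ at speeds $m/a_j$ and $-m/a_l$ gives
$$\zeta_j+\zeta_l\le\mathbb E(u_j-u_l)^2\le C\|w_j-w_l\|.$$
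The last step holds because the two signs differ with probability at most $C\|w_j-w_l\|$.

Among any $n\ge2$ points of $\mathbb S$, some two are within distance $Cn^{-1/(d-1)}$. Apply this to the neurons with the $n$ largest values of $\zeta_j$. It shows that the $n$th largest value is at most $Cn^{-1/(d-1)}$. Since $d\ge3$,
$$-\nu(D_A^2V)=\frac1{m^2}\sum_{j:\,a_j\ne0}a_j^2\zeta_j\le\frac{Ca_{\max}^2}{m^2}\sum_{n=1}^mn^{-\frac1{d-1}}\le Ca_{\max}^2m^{-1-\frac1{d-1}}.$$
Summing over $A$ proves the first inequality of the theorem.

**Lower bound for all networks.** Fix any network of width $m$. Choose a cap inside an open hemisphere, depending only on $\rho$, on which $|\rho|$ is bounded below. It contains $2m$ disjoint caps of radius $\tau\asymp m^{-1/(d-1)}$. At least $m$ of them contain no point $\pm w_j$.

Let $Z$ be the sum of rescaled copies of a fixed nonnegative bump function on these caps and their antipodes. Then $\nu(Z)=0$ and $|\int\rho Z|\ge c'>0$. Moreover $\|Z\|_t\le C_t\tau^{-t}$ for integer $t\ge0$, and hence for all $t\ge0$ by interpolation. The identity in (6) gives
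$$c'\le\|r\|_1\|T^{-1}Z\|_{-1}\le C\|r\|_1\tau^{-(s-1)}.$$
As $2(s-1)=d$, we conclude that $g\ge c''m^{-d/(d-1)}$. ∎

### 5.5 Polynomial Width and Time

*Proof of Theorem 4.3.* Choose $\delta$ so that $\frac12+5\delta=2^{-1/(1+\alpha)}$, and take $c$ from Theorem 4.1. Put
$$\lambda_i=2^{-i}c/B(\theta^{(0)}),\qquad F_i=2^{-i/(1+\alpha)}c.$$
For each $i\ge0$ with $F_i>\varepsilon$, stage $i$ runs Lemma 2.1 on $f_{\lambda_i}$ with $\tau=F_i$. For these stages, the assumption on the width gives $1/m\le\lambda_i$.

We claim that $f_{\lambda_i}\le F_i$ after $i$ stages. This holds for $i=0$. If it holds for $i$, then at the end of stage $i$ we have $L\le c$ and $\lambda_iB\le2F_i$. Theorem 4.1 gives
$$L\le\delta(F_i+2\lambda_iB)\le5\delta F_i.$$
Hence $f_{\lambda_{i+1}}=L+\lambda_iB/4\le(5\delta+\frac12)F_i=F_{i+1}$, which proves the claim. In particular, $L\le\varepsilon$ after the last stage.

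There are $O(\log(2m))$ stages. In each, $B\le2m$ on the relevant sublevel set and $\tau>\varepsilon\ge1/m$. By Section 5.3, Lemma 2.1 applies with $M=\operatorname{poly}(m)$. ∎

### 5.6 Sharpness

*Proof of Theorem 3.4.* (a) The ReLU $\sigma(\langle w,x\rangle)$ has mean $\|w\|/\sqrt{2\pi}$. For $w\ne0$, its Hermite component of degree two is
$$\frac{\|w\|}{2\sqrt{2\pi}}\big(\langle w/\|w\|,x\rangle^2-1\big).$$
The degree-two component of $N$ is therefore $x^\top Qx-\operatorname{tr}Q$, where $Q$ is symmetric, $\operatorname{rank}Q\le m$ and $\operatorname{tr}Q=\mathbb EN/2$. Averaging over $\gamma\in SO(d)$ gives
$$g\ge2\,\mathbb E_\gamma\|\gamma Q\gamma^\top-Q\|_F^2=4\Big(\|Q\|_F^2-\frac{(\operatorname{tr}Q)^2}d\Big)\ge(\mathbb EN)^2\Big(\frac1m-\frac1d\Big).$$

(b) Let $x$ be uniform on $\mathbb S$. Choose $w_0\in\mathbb S$ with $\gamma w_0\ne\pm w_0$ for all $\gamma\in G\setminus\{\pm I\}$. Let $\theta_0$ place half of the neurons at $w_0$ and half at $-w_0$. Then $N_0=\frac12|\langle w_0,x\rangle|$, which is not invariant.

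The finite group $\pm G$ has trivial stabilizer at $w_0$. So a smooth, even, $G$-invariant function $Z$ can be given any value and any first and second derivatives there. Since $TN_0$ is $C^2$, we can choose $Z$ so that $V=TN_0-Z$ has a nondegenerate local minimum at $w_0$ with value $-2\lambda$. Set $y=(T^{-1}Z)(x)$, which is invariant and does not depend on $m$.

The residual $N_0-y$ is even, so convexity of the squared loss gives
$$f(\theta)-f(\theta_0)\ge\frac1m\sum_j\big[\Psi(w_j)-\Psi(w_0)\big],\qquad\Psi(w)=\frac{\|w\|}2V\Big(\frac w{\|w\|}\Big)+\frac\lambda2\|w\|^2.$$
Near $\pm w_0$, we have $\Psi(w)\ge-\lambda\|w\|+\frac\lambda2\|w\|^2\ge\Psi(w_0)$. Thus $\theta_0$ is a local minimum.

(c) Let $n$ first-layer units compute $(x_1+1)^2$, and let the other $n$ compute $(x_1-1)^2$. Write $p_+$ and $p_-$ for the two group averages. Using $n$ second-layer units for each square, let
$$N=\tfrac18\big[(p_+-p_-)^2+(p_++p_--5)^2-(p_++p_--3)^2\big].$$
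Call these parameters $\theta_0$. They give $N=x_1^2+1=\mathbb E[y\mid x_1]$.

Write $\theta=(\theta',\omega)$, where $\omega\in\mathbb R^{2n}$ collects the first-layer weights on $x_2$. A common rotation of the first-layer weight vectors preserves the loss. Near $\theta_0$, we may therefore assume $\sum_j\omega_j=0$. Let the two groups of entries of $\omega$ have means $\pm u$ and variances $v_\pm$. At $\theta'=\theta_0'$,
$$p_\pm=\big(x_1\pm(1+ux_2)\big)^2+v_\pm x_2^2.$$
Up to terms of order at least three in $\omega$, this gives
$$N=x_1^2+1+ux_2(4x_1^2-2)+x_2^2\Big[u^2(2x_1^2-1)+x_1(v_+-v_-)-\frac{v_++v_-}2\Big].$$
The residual at $\theta_0$ is $1-x_2^2$. Using $\mathbb E(1-x_2^2)x_2^2=-2$ and $\mathbb E(4x_1^2-2)^2=36$, we find
$$f(\theta_0',\omega)-f(\theta_0)=16u^2+v_++v_-+O(\|\omega\|^3).$$
This quadratic form is positive definite on $\{\sum_j\omega_j=0\}$.

The loss is a polynomial in $\theta$, and it is even in $\omega$ by the reflection $x_2\mapsto-x_2$. Hence $f(\theta',\omega)\ge f(\theta',0)$ near $\theta_0$ on this subspace. A network with $\omega=0$ depends only on $x_1$, so it cannot improve on $\mathbb E[y\mid x_1]$. Thus $f(\theta',0)\ge f(\theta_0)$. ∎

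*The threshold in Theorem 4.1 is necessary.* Take $q=1$ and $N_0=|\langle w_0,x\rangle|$. As in (b), choose a smooth even $h$ such that $T(N_0-h)$ has a nondegenerate local minimum with value zero at $w_0$. Choose a small $t$ for which $h+t$ is regular.

The gradient of $TN_0$ vanishes at $w_0$ by axial symmetry, and $TN_0(w_0)>0$. So there is $a=1+O(t)$ such that $V=T(aN_0-h-t)$ still has a local minimum with value zero at $w_0$. For the target $h+t$, put every neuron at $(a,w_0)$. Nearby, the change in $L$ is at least $\frac1m\sum_ja_jV(w_j)\ge0$. This is a local minimum at every width, with $B=1+a^2$. Its loss is positive because $N_0$ is not smooth.

## 6 Additional Related Work

The use of second-order conditions on duplicated neurons goes back to Fukumizu and Amari [FA00]. It was developed into a method for growing networks in [LWW19] and applied to ReLU teacher–student models in [SYS21]. Our argument needs no exact duplicates. It sums these conditions over all neurons and identifies the sum with a Dirichlet energy.

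Hessian identities arising from continuous symmetries of the parameters appear in [KSG+21, KR26]. The graph Laplacian form of (4) is familiar from synchronization [LXB19], and rotating a subset of particles is used for attractive interactions in [GLPR25]. Improving on the Monte Carlo rate by grouping nearby neurons is an idea from approximation theory [Mak96]. The bump-function lower bound in Section 5.4 is the usual one from numerical integration.

Spurious minima that break permutation symmetry in teacher–student models were found in [SS18] and analyzed in [AF21]. The role of a linear skip connection for planar features is studied in [ZBGL26]. Mean-field theory gives global optimality for convergent infinite-width flows with well-spread initialization [CB18]. With added noise it gives quantitative rates, whose general bounds are exponential in the inverse noise level [NWS22].

## 7 Conclusion

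We have shown that negative curvature controls proxies that the gradient alone cannot control. Local minima of wide one-hidden-layer networks inherit the continuous symmetries of the data. For generic smooth targets, those below a fixed loss level and with bounded outer weights are optimal in Sobolev error up to a constant factor.

Our results concern population risks and, in Section 3, fully augmented samples. The constants in Section 4 depend on the dimension and the target, and we have not proved that joint training from a standard initialization reaches the threshold. It also remains open whether constant-factor optimality holds for the squared loss itself.

## References

[AF21] Y. Arjevani and M. Field. Symmetry & critical points for a model shallow neural network. *Physica D*, 2021.

[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

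[CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[CCCF26] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.

[Chi22] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.

[DLS19] T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[FA00] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[FG21] S. Frei and Q. Gu. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. arXiv:2106.13792.

[GHJY15] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

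[GK24] J. Gerken and P. Kessel. Emergent equivariance in deep ensembles. *ICML*, 2024.

[GLPR25] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bulletin of the AMS*, 2025.

[GWZ19] R. Ge, R. Wang and H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837.

[HC23] K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive*, 2023.

[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[KR26] M. Kühn and B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845.

[KSG+21] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

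[LWW19] Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

[LXB19] S. Ling, R. Xu and A. Bandeira. On the landscape of synchronization networks: A perspective from nonconvex optimization. *SIAM Journal on Optimization*, 2019.

[Mak96] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

[MF24] J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: A mean-field view. *NeurIPS*, 2024.

[MPG+23] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.

[MW66] N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters*, 1966.

[NF24] O. Nordenfors and A. Flinth. Ensembles provably learn equivariance through data augmentation. Preprint, 2024.

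[NWS22] A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[SS18] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[SYS21] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.

[TPMT25] N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. Preprint, 2025.

[ZBGL26] J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

[ZGJ21] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.
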